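# Escape Times of Probabilistic Gradient Estimators from Local Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

PAGESTORM-PG removes stale gradient error in two ways, by random refreshes and by momentum. Existing guarantees treat the two alike and bound the time needed to reach a stationary point. We ask how long the algorithm stays at a local optimum. Under the usual tuning with step size $\eta\to0$, the escape time is $\exp((c+o(1))\,\eta^{-1}\log(1/\eta))$, and we determine $c$ for finite Markov decision processes with any number of policy parameters. Unlike the exponent of plain stochastic gradient ascent, $c$ does not depend on the height or width of the barrier. The problem enters only through the law of a sampled Hessian at the optimum. The two devices also differ: with refreshes, momentum has no effect on $c$, and switching refreshes off at least doubles it.

## 1 Introduction

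Policy gradient methods tune a policy $\pi_\theta$ by ascending its expected return

$$J(\theta)=\mathbb E_{\tau\sim P_\theta}\sum_{h=0}^{H-1}\gamma^h r(s_h,a_h),$$

where $P_\theta$ is the law of the trajectory $\tau$. Variance-reduced methods save samples by carrying a gradient estimate forward and correcting it with a few importance-weighted trajectories. The corrections accumulate error. PAGE-PG discards this error with probability $p$ at each step, and STORM-PG damps it at rate $\alpha$. Mehillaj, Kopylov, Mandula and Gasser [1] combined the two in PAGESTORM-PG. In their bound, both devices act through one forgetting rate, $\alpha+p(1-\alpha)^2$.

Since $J$ is not concave, such a method may settle at a poor local optimum. How long does it stay there, and does it matter which device is used?

For plain stochastic gradient ascent, the escape time is set by the barrier around the optimum. We show that PAGESTORM-PG follows a different law. Near the optimum its noise is mostly proportional to its own speed, so the hard part of an escape is getting up to speed. After that, the importance-weighted correction can carry it over any barrier at a lower-order cost.

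Section 2 reviews earlier work and defines the escape exponents. Section 3 compares the algorithms. Section 4 states the two bounds and the main theorem, and Section 5 concludes. Proofs are in Appendix A.

## 2 Models and Methods

### 2.1 Related Work

1. **Recursive estimators.** PAGE [2] and STORM [3] were adapted to policy gradients in [1, 4, 5]. Paczolay et al. [6] removed the assumption on the variance of the importance weights. Cesani et al. [7] proved global rates for the whole $(p,\alpha)$ family under weak gradient domination, with the same order for both devices. Luo et al. [8] bound the errors of recursive estimators with high probability. We know of no earlier escape-time asymptotics for these estimators.

2. **Escape of plain stochastic gradients.** With step size $h$, Freidlin–Wentzell theory [9] gives escape times $\exp((V+o(1))/h)$, where $V$ measures the barrier. Azizian et al. [10] prove sharp estimates of this kind for non-convex SGD.

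3. **Multiplicative noise.** The idea that moments of random matrix products govern rare excursions goes back to Kesten [11]; see also [12]. For SGD, multiplicative noise has been used to explain heavy tails [13], the stability of interpolating minima [14] and power-law escape rates [15]. We apply this idea to the gradient estimate. Here the additive noise vanishes with $\eta$, the linearized system has neutral directions, and refreshes change the critical moment.

### 2.2 PAGESTORM-PG

The state and action spaces are finite, and $\pi_\theta(a|s)$ is positive and $C^3$ in $\theta\in\mathbb R^m$. Let $\mathcal T$ be the finite set of feasible trajectories, and $\tau_{0:h}$ the prefix ending with $a_h$. For constant baselines $b_h$, put $\bar r_h=\gamma^hr(s_h,a_h)-b_h$. The importance-weighted and ordinary GPOMDP estimators of [1] are

$$d^{\theta'}(\tau;\theta)=\sum_h\bar r_h\frac{\nabla P_\theta(\tau_{0:h})}{P_{\theta'}(\tau_{0:h})},\qquad d(\tau;\theta)=d^{\theta}(\tau;\theta).$$

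The algorithm sets $\theta_{t+1}=\theta_t+\eta g_t$, samples from $P_{\theta_{t+1}}$, and computes

$$g_{t+1}=\begin{cases}\frac1N\sum_{i=1}^N d(\tau_i;\theta_{t+1})&\text{with probability }p,\\[4pt] (1-\alpha)g_t+\frac1B\sum_{i=1}^B\big[d(\tau_i;\theta_{t+1})-(1-\alpha)d^{\theta_{t+1}}(\tau_i;\theta_t)\big]&\text{otherwise.}\end{cases}\tag{1}$$

We call the first branch a *refresh*. The initial estimate $g_0$ is a refresh. PAGE-PG is the case $\alpha=0$, and STORM-PG is the case $p=0$.

We let $\eta\to0$ with $B$ fixed and

$$N=\Theta(\eta^{-2}),\qquad \alpha=\alpha_0\eta^2\ \ (\alpha_0\ge0),\qquad p=0\ \text{ or }\ p=\Theta(\eta^2),\tag{2}$$

where $p$ and $\alpha$ are not both zero. This is the scaling that yields gradient norm $O(\eta)$ from $O(\eta^{-3})$ trajectories. It includes the recommended choice $p=B/(B+N)$.

We assume that $\bar r_h>0$, as holds for positive rewards with no baseline. We fix a bounded open set $D$. At every stationary point in its closure, we assume that $\nabla^2J$ and the covariance of $d(\tau;\theta)$ are invertible. Exactly one of these points, $\theta^*\in D$, is a local maximum. Thus $D$ may be a tiny ball, or it may contain saddles and extend past the basin of $\theta^*$. Starting from $\theta_0=\theta^*$, the escape time is

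$$T_D=\min\{t:\theta_t\notin D\}.$$

No bound on the variance of the importance weights is assumed.

### 2.3 Escape Exponents

Write $P=P_{\theta^*}$, $A=\nabla^2J(\theta^*)$ and $d(\tau)=d(\tau;\theta^*)$. The *sampled Hessian* is

$$K(\tau)=\sum_h\bar r_h\frac{\nabla^2P_\theta(\tau_{0:h})}{P_\theta(\tau_{0:h})}\bigg|_{\theta=\theta^*}.$$

For a distribution $\nu$ on $\mathcal T$, let $K(\nu)$ and $d(\nu)$ denote means under $\nu$. Then $K(P)=A$ and $d(P)=0$.

A *plan* describes a stretch of atypical sampling. It consists of a duration $\ell>0$, piecewise constant distributions $(\nu_u)_{0\le u\le\ell}$, and finitely many refresh times. Its cost is

$$I=\int_0^\ell \mathrm{KL}(\nu_u\|P)\,du.$$

Its matrix $M$ maps $(x(0),g(0))$ to $(x(\ell),g(\ell))$ under

$$\dot x=g,\qquad \dot g=K(\nu_u)g,\qquad g\leftarrow Ax\ \text{ at each refresh time}.\tag{3}$$

With $\operatorname{spr}$ denoting the spectral radius, define

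$$\kappa_P=\inf\Big\{\frac{I}{\log\operatorname{spr}M}:\ \operatorname{spr}M>1\Big\}.$$

Define $\kappa_S$ by the same infimum over plans without refreshes. Each exponent is the least cost of one unit of logarithmic growth. Both depend only on the law of $K(\tau)$ under $P$.

## 3 Results

### Comparison of different algorithms

Table 1 compares the methods at equal accuracy. With a fixed batch size, GPOMDP needs a step of order $\eta^2$ to reach gradient norm $O(\eta)$. Its row is the classical scaling [9, 10]. The other rows are Theorem 4.3.

| Algorithm | Leading term of $\log T_D$ | Depends on the barrier |
|---|---|---|
| GPOMDP | $V\eta^{-2}$ | yes |
| STORM-PG | $B\kappa_S\,\eta^{-1}\log(1/\eta)$ | no |
| PAGE-PG and PAGESTORM-PG | $\frac12B\kappa_P\,\eta^{-1}\log(1/\eta)$ | no |

Table 1: Escape times from a local optimum.

### Policies with one parameter

**Proposition 3.1.** *Let $m=1$ and $a=-A$. Then $\kappa_S$ is the positive root of $\mathbb E_Pe^{\kappa K}=1$. For $v>1/a$, let $\lambda(v)$ be the positive root of $\mathbb E_Pe^{\lambda(K+1/v)}=1$. Then*

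$$\kappa_P=\inf_{v>2/a}\ \frac{1}{\log(av-1)}\int_{1/a}^v\frac{\lambda(t)}{t}\,dt\ <\ \kappa_S.$$

For example, take a bandit with actions $j\in\{-1,0,1\}$, rewards $(1,2,1)$ and $\pi_\theta(j)\propto e^{j\theta}$. Then $\theta^*=0$, $K=(\frac13,-\frac43,\frac13)$ and $\kappa_S\approx0.90$. Every bounded open interval around $0$ has the same escape exponent.

## 4 Discussion

An escape has three stages. First, additive noise gives $g_t$ a small size $y$, at a cost of $O(1/\eta)$ in log-probability. A refresh can supply $y=\sqrt\eta$, while momentum alone supplies only $y=\eta$. Second, atypical sampled Hessians amplify this seed to constant size, at a cost proportional to $\eta^{-1}\log(1/y)$. Third, the iterate crosses $D$ at a cost of $O(1/\eta)$. The second stage dominates, and it takes place arbitrarily close to $\theta^*$.

### 4.1 Escape Analysis

Under the assumptions of Section 2.2, set

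$$(\kappa,y)=(\kappa_P,\sqrt\eta)\ \text{ if }p>0,\qquad(\kappa,y)=(\kappa_S,\eta)\ \text{ if }p=0.$$

The first lemma shows that there is no faster way out than the one just described.

**Lemma 4.1.** *For every $s<\kappa$, we have $\Pr(T_D\le y^{-sB/\eta})\to0$.*

The second lemma gives the matching bound.

**Lemma 4.2.** *For every $s>\kappa$ and all small $\eta$, we have $\mathbb E\,T_D\le y^{-sB/\eta}$. This holds from any initial pair $(\theta_0,g_0)$ with $\theta_0\in D$.*

**Theorem 4.3.** *The exponents satisfy $0<\kappa_P\le\kappa_S<\infty$. As $\eta\to0$,*

$$\frac{\eta\log T_D}{B\log(1/\eta)}\longrightarrow\begin{cases}\kappa_P/2&\text{if }p>0,\\ \kappa_S&\text{if }p=0,\end{cases}$$

*in probability. The same limit holds with $\mathbb E\,T_D$ in place of $T_D$.*

The theorem has two consequences. First, the hybrid does not interpolate between its components. It has the exponent of PAGE-PG however small the constant in $p=\Theta(\eta^2)$ is. Its escape time is at most that of STORM-PG raised to the power $\frac12+o(1)$.

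Second, a better optimum need not hold the iterates longer. For $m=1$, reparametrize near $\theta^*$ by a smooth increasing map that fixes $\theta^*$ and has first and second derivatives $1$ and $k$ there. The critical values of $J$, the curvature $A$ and the gradient noise at $\theta^*$ do not change. However, $K$ becomes $K+kd$. For any $\nu$ with $d(\nu)>0$,

$$\kappa_P\le\kappa_S\le\frac{\mathrm{KL}(\nu\|P)}{K(\nu)+k\,d(\nu)}\longrightarrow0\qquad(k\to\infty).$$

So the global optimum can have a smaller exponent than every other local optimum.

## 5 Summary

We determined the leading asymptotics of the logarithm of the escape time for PAGE-PG, STORM-PG and PAGESTORM-PG. The exponent is set by Hessian noise at the optimum, and refreshes lower it by at least half. The result is asymptotic. Amplification outweighs crossing only by a factor of order $\log(1/\eta)$, so the barrier may still matter at moderate step sizes. Degenerate optima and baselines that give $\bar r_h$ both signs are not covered.

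## A Escape proofs

Constants $C,c>0$ may change between lines and never depend on $\eta$. We write $\|\cdot\|_q$ for the $L^q$ norm. We use four standard facts.

- **Berger–Wang [16].** Suppose all finite products from a bounded set of matrices have spectral radius at most $1$. Then for each $\delta>0$, products of $n$ factors have norm at most $C_\delta e^{\delta n}$.
- **Rio [17], applied coordinatewise.** Martingale differences in $\mathbb R^m$ satisfy $\|\sum\xi_i\|_q^2\le C_m\,q\sum\|\xi_i\|_q^2$ for $q\ge2$.
- **Azuma.** If real martingale differences have predictable bounds $|\xi_i|\le \beta_i$, then $\Pr(\sum\xi_i\ge a,\ \sum \beta_i^2\le v)\le e^{-a^2/(2v)}$.
- **Types [18].** A sample of $n$ independent draws from $P$ has at most $(n+1)^{|\mathcal T|}$ possible empirical laws. Each such law $\nu$ has probability between $(n+1)^{-|\mathcal T|}e^{-n\mathrm{KL}(\nu\|P)}$ and $e^{-n\mathrm{KL}(\nu\|P)}$.

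Put $x_t=\theta_t-\theta^*$, $z_t=(x_t,g_t)$ and $e_t=g_t-\nabla J(\theta_t)$. When $\theta_t,\theta_{t+1}$ lie in a fixed bounded set, a step without refresh gives

$$e_{t+1}=(1-\alpha)e_t+\xi_{t+1},\qquad\mathbb E_t\xi_{t+1}=0,\qquad|\xi_{t+1}|\le C(\alpha+\eta|g_t|).\tag{4}$$

For a plan without refreshes, let $\Phi$ be the map $g(0)\mapsto g(\ell)$. Then $\operatorname{spr}M=\max(1,\operatorname{spr}\Phi)$. Let $f$ be the value at time $\ell$ of the solution of $\dot f=K(\nu_u)f+\alpha_0d(\nu_u)$ that starts from $0$.

A *round* is a plan of duration at least $1$ with no refresh after time $1$. Its matrix $R$ maps $x(0)$ to $x(\ell)$ when $g(0)=Ax(0)$.

### Three auxiliary lemmas

**Lemma A.1.** *Let $X_h(\tau_{0:h})$ be a real mean-zero martingale under some $P_\theta$. Either $X\equiv0$, or some $\tau\in\mathcal T$ has $\sum_h\bar r_hX_h>0$.*

*Proof.* Take the first $h$ with $X_h\not\equiv0$. Some prefix has $X_h>0$. By the martingale property, it has an extension along which $X$ never decreases. Now use $\bar r_h>0$. □

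Any derivative of $P_{\theta'}(\tau_{0:h})$ in $\theta'$, divided by $P_\theta(\tau_{0:h})$, is such a martingale. This follows by summing over the extensions of a prefix.

**Lemma A.2.** *We have $0<\kappa_P\le\kappa_S<\infty$. Moreover:*

*(a) For $0<s<\kappa_S$, all plans without refreshes satisfy $\|\Phi\|\le Ce^{I/s-c\ell}$.*

*(b) For $0<s<\kappa_P$, there are a norm $|\cdot|_*$ and a number $\chi<1$ such that all rounds satisfy $\|R\|_*\le\chi e^{I/s}$.*

*Proof.* Clearly $\kappa_P\le\kappa_S$. By Lemma A.1, a linear functional that is nonpositive on every $K(\tau)$ vanishes on all of them. Hence $0$ is interior to their convex hull, relative to their span. The span contains $A$, so $K(\nu)=-\delta A\succ0$ for some $\nu$ and $\delta>0$. This gives $\kappa_S<\infty$.

(a) Let $-\beta<0$ be the largest eigenvalue of $A$. Pinsker's inequality gives

$$\|K(\nu)-A\|\le C\sqrt{\mathrm{KL}(\nu\|P)}\le\beta/2+\mathrm{KL}(\nu\|P)/s_0$$

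for some $s_0>0$. Therefore

$$\log\|\Phi\|\le I/s_0-\beta\ell/2.\tag{5}$$

This settles $s\le s_0$. Otherwise fix $s'\in(s,\kappa_S)$. The matrices $e^{-I/s'}\Phi$ of plans of duration $1$ form a bounded set. By the definition of $\kappa_S$, their products have spectral radius at most $1$. Berger–Wang gives $\log\|\Phi\|\le I/s'+\delta\ell+C_\delta$ for all durations. Take the convex combination with (5) in which $I$ has coefficient $1/s$, and choose $\delta$ small.

(b) The evolution (3) is bounded on $[0,1]$, uniformly in the refresh times. Integrating the bound in (a) therefore gives $\|R\|\le Ce^{I/s'}$ for each $0<s'<\kappa_S$.

Suppose $I\le1$. Then $|g(u)|\le Ce^{-cu}|x(0)|$. The difference $g-Ax$ vanishes at refreshes and has derivative $(K(\nu_u)-A)g$ between them. By Cauchy–Schwarz, its norm is at most $C\sqrt I\,|x(0)|$. Since $\dot x=Ax+(g-Ax)$, we get $\|R\|\le e^{-\beta}+C\sqrt I$. Use this bound for small $I$ and the previous bound otherwise. For some $s_1>0$ and $\chi_0<1$, every round then satisfies

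$$\|R\|\le\chi_0e^{I/s_1}.\tag{6}$$

A plan with a refresh, repeated $n$ times, splits into rounds and two pieces of bounded duration. So $\|M^n\|\le Ce^{nI/s_1}$. Together with (5), this shows $\kappa_P\ge\min(s_0,s_1)>0$.

Now fix $s'\in(s,\kappa_P)$. Concatenate $k$ rounds, with a refresh at the start of each. The resulting $M$ has the same spectral radius as $R_k\cdots R_1$. So Berger–Wang applies to the bounded set of matrices $e^{-I/s'}R$. Interpolating with (6) as in (a) gives

$$\|R_k\cdots R_1\|\le C\chi^ke^{I/s},$$

where $\chi<1$ and $I$ is the total cost. Following [19], let $|x|_*$ be the supremum of $\chi^{-k}e^{-I/s}|R_k\cdots R_1x|$ over all such products with $k\ge0$. This norm has the required property. □

We next attach a plan to a run of the algorithm. For bookkeeping, draw an unused mini-batch at each refresh too. Divide the run into cells of $\lceil\eta^{-1/2}\rceil$ steps, the last possibly shorter, and give each step duration $\eta$. The *empirical plan* has the run's refresh times. On each cell, $\nu_u$ is the empirical law of that cell's mini-batch trajectories.

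A run *stays* if $|x_t|\le\omega$ throughout, for a given $\omega\le1$. Let $\zeta$ be the largest value of $|e_t|$ at its refreshes, or $0$ if there are none.

**Lemma A.3.** *Consider runs of $n\le\ell_0/\eta$ steps. Constants may depend on $\ell_0$, but not on $\omega$ or the refresh times.*

*(a) If the run stays, its empirical plan satisfies*

$$|z_n|\le C(|z_0|+\eta+\zeta),\qquad|z_n-Mz_0|\le C\big((\omega+\sqrt\eta)|z_0|+\eta+\zeta\big).$$

*If it also has no refresh, then*

$$|g_n|\le C(|g_0|+\alpha_0\eta),\qquad|g_n-\Phi g_0-\eta f|\le C(\omega+\sqrt\eta)(|g_0|+\alpha_0\eta).$$

*(b) Condition on $z_0$ and the refresh times, and put $q=sB/\eta$. If a function of the empirical plan satisfies $0\le F\le ae^{I/s}$, then $\|F1_{\rm stays}\|_q\le a\,e^{(C\omega+o(1))/s}$.*

*(c) Fix a plan of cost $I$, with no refreshes if $p=0$. Suppose $|z_0|+\eta^{3/4}\le\omega/C$. With probability at least $\exp(-\frac B\eta(I+C\omega+o(1)))$, the run* follows *the plan: it stays, $\zeta\le\eta^{3/4}$, and its $M$ (and $f$, if defined) is within $o(1)$ of that of the plan.*

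*The lemma holds at any stationary point in place of $\theta^*$.*

*Proof.* (a) Let $\mu_t$ be the empirical law of the mini-batch. Taylor expansion of the second branch of (1) gives

$$g_{t+1}=g_t+\eta\big(K(\mu_t)g_t+\alpha_0\eta\,d(\mu_t)\big)+O\big(\eta(\omega+\eta)G_t\big),\qquad G_t=|g_t|+\alpha_0\eta.$$

In particular, $G_{t+1}\le(1+C\eta)G_t$.

Compare this recursion with $\dot g=K(\nu_u)g+\alpha_0\eta\,d(\nu_u)$. Over a full cell, freezing $g$ on either right-hand side causes error $O(\eta G_t)$, and the $\mu_t$ average to $\nu_u$. The two evolutions thus differ by $O(\sqrt\eta(\omega+\sqrt\eta)G_t)$ per cell. A partial cell contributes $O(\sqrt\eta\,G_t)$. Grönwall's inequality proves the second pair of bounds, on every stretch without refreshes.

A refresh at step $t'$ gives $g_{t'}=Ax_{t'}+O(\omega|x_{t'}|+\zeta)$. Applying the bounds just proved from the latest refresh gives

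$$|g_t|\le C\Big(|g_0|+\max_{j\le t}|x_j|+\eta+\zeta\Big).$$

Since $x_{t+1}=x_t+\eta g_t$, Grönwall's inequality bounds $|z_n|$.

Let $(\hat x,\hat g)$ solve (3) from $z_0$, and put $E=(\omega+\sqrt\eta)|z_0|+\eta+\zeta$. In the same way,

$$|g_t-\hat g(\eta t)|\le C\max_{j\le t}|x_j-\hat x(\eta j)|+CE,\qquad|x_t-\hat x(\eta t)|\le\eta\sum_{j<t}|g_j-\hat g(\eta j)|+CE.$$

One more use of Grönwall's inequality finishes (a).

(b) While the run stays, $P_{\theta_t}/P$ lies in $[e^{-C\omega},e^{C\omega}]$. By the bound on types, the probability of staying and producing a given empirical plan is at most $e^{-B(I-C\omega)/\eta}$. There are $\exp(O(\eta^{-1/2}\log(1/\eta)))=e^{o(1/\eta)}$ empirical plans. Sum $F^q\le a^qe^{BI/\eta}$ against these probabilities.

(c) Round the refresh times to steps, and round the distribution on each cell to a possible empirical law. This changes $M$, $f$ and $I$ by $o(1)$. The prescribed refresh pattern has probability at least $\eta^{O(1)}$. By Chebyshev's inequality, each of its finitely many refreshes has error at most $\eta^{3/4}$ with conditional probability at least $1/2$. On that event the run stays, by induction using (a). Now apply the lower bound on types to each cell. □

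### Proof of Lemma 4.1

Fix $0<s<\kappa$ and put $q=sB/\eta$. Take $\omega$ small enough that the closed $\omega$-ball around $\theta^*$ lies in $D$. Let $\sigma\le T_D$ be the first exit from this ball. Write $\bar Z_t=Z_t1_{\sigma>t}$ for any process $Z$. Condition on all refresh times; the bounds below are uniform in them. Since $\theta_{t+1}$ is known at time $t$, the $\bar\xi_t$ are martingale differences.

*Step 1: decay between refreshes.* By Lemma A.2(a), choose $\ell_0$ such that $\|\Phi\|\le\frac18e^{I/s}$ for all durations at least $\ell_0$. Put $n_0=\lceil\ell_0/\eta\rceil$. For small $\omega$ and $\eta$, Lemma A.3(a,b) shows that a block of $n_0$ steps without refresh satisfies

$$\big(\mathbb E_t|\bar g_{t+n_0}|^q\big)^{1/q}\le\tfrac12|\bar g_t|+C\alpha_0\eta.\tag{7}$$

Iterate this, using Lemma A.3(a) within blocks. Along any stretch without refreshes,

$$\|\bar g_{t+j}\|_q\le C\big(e^{-c\eta j}\|\bar g_t\|_q+\alpha_0\eta\big).\tag{8}$$

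Let $S=\sum_{i=1}^j(1-\alpha)^{j-i}\bar\xi_{t+i}$. By (4), (8) and Rio's inequality,

$$\|S\|_q^2\le Cq\big(\alpha+\eta\|\bar g_t\|_q^2\big)\le C\big(\eta+\|\bar g_t\|_q^2\big).$$

On the event $\sigma>t+j$, equation (4) gives

$$\nabla J(\theta_{t+j})=(1-\alpha)^j\big(\nabla J(\theta_t)-g_t\big)+g_{t+j}-S.$$

In the ball, $\nabla J(\theta)=Ax+O(\omega|x|)$. Hence, for any fixed norm $|\cdot|_*$,

$$\big\||\bar x_{t+j}|_*\big\|_q\le(1+C\omega)\big\||\bar x_t|_*\big\|_q+C\|\bar g_t\|_q+C\sqrt\eta.\tag{9}$$

*Step 2: the case $p>0$.* Use the norm of Lemma A.2(b). Let $t_0=0$, and let $t_{k+1}$ be the first refresh strictly after $t_k+1/\eta$. Put $X_k=\||\bar x_{t_k}|_*\|_q$, so $X_0=0$. The refresh at $t_{k+1}$ does not affect $x_{t_{k+1}}$, so we omit it when estimating $X_{k+1}$.

By Rio's inequality, each refresh error inside the ball has $L^q$ norm at most $C\sqrt{q/N}\le C\sqrt\eta$. The maximum of $O(1/\eta)$ such errors obeys the same bound, because $(C/\eta)^{1/q}\to1$.

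Fix $\ell_1\ge2$ and let $t'=\min(t_{k+1},t_k+\lceil\ell_1/\eta\rceil)$. The empirical plan from $t_k$ to $t'$ is a round. Lemmas A.2(b) and A.3(a,b) give

$$\big\||\bar x_{t'}|_*\big\|_q\le\big(\chi+C_{\ell_1}\omega+o(1)\big)X_k+C_{\ell_1}\sqrt\eta.$$

Suppose $t'<t_{k+1}$. Lemma A.3(a) on the first unit of time, followed by (8), gives $\|\bar g_{t'}\|_q\le Ce^{-c\ell_1}X_k+C\sqrt\eta$. These constants do not depend on $\ell_1$. Apply (9) from $t'$ to $t_{k+1}$.

Choose $\ell_1$ large, and then $\omega$ and $\eta$ small. In either case,

$$X_{k+1}\le\tfrac{1+\chi}2X_k+C\sqrt\eta.$$

So $X_k\le C\sqrt\eta$ for all $k$. Lemma A.3(a), (8) and (9) extend this to $\|\bar z_t\|_q\le C\sqrt\eta$ for all $t$. The event $\sigma=t+1$ forces $|\bar z_t|\ge\omega/2$. Markov's inequality now gives

$$\Pr(\sigma\le n)\le n\,(C\sqrt\eta/\omega)^{q}.\tag{10}$$

*Step 3: the case $p=0$.* Fix $\delta\in(0,\frac12)$. With probability tending to $1$, $|g_0|\le\eta^{1-\delta}$. Condition on such a $g_0$.

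Divide time into blocks of $n_0$ steps. Call the block starting at $t$ *bad* if $|\bar g_{t+n_0}|$ exceeds $\frac32$ times the right side of (7). This has conditional probability at most $(2/3)^q$. Let $w=\lceil1/\alpha\rceil$, and let $W_t$ be the set of the last $\min(t,w)$ steps up to $t$. It meets $O(1/\eta)$ blocks. Consider three events at time $t$.

1. $|\bar g_t|>\eta^\delta$. By (8), this has probability at most $(C\eta^{1-2\delta})^q$.
2. $W_t$ meets more than $\log^2(1/\eta)$ bad blocks. This has probability at most $(C\eta^{-1}(2/3)^q)^{\log^2(1/\eta)}$.
3. $|\sum_{j\in W_t}(1-\alpha)^{t-j}\bar\xi_j|>\eta^{\delta/4}$, while $\sum_{j\in W_t}(\alpha+\eta|\bar g_{j-1}|)^2\le\eta^{1+\delta}$. By Azuma's inequality, this has probability at most $C\exp(-c\eta^{-1-\delta/2})$.

For small $\eta$, the first bound is the largest. Suppose none of these events occurs up to time $n$. Across a block that is not bad, $|\bar g|$ falls to at most $\frac34|\bar g|+C\eta$. Summing the geometric series between bad blocks gives, for $t\le n$,

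$$\sum_{j\in W_t}(\alpha+\eta|\bar g_{j-1}|)^2\le C\eta\big(\eta^{2\delta}\log^2(1/\eta)+\eta\big)\le\eta^{1+\delta}.$$

So the martingale sum in the third event has norm at most $\eta^{\delta/4}$. Since $(1-\alpha)^w\le\frac12$, equation (4) yields $|e_t|\le3\eta^{\delta/4}$ whenever $t\le n$ and $t<\sigma$. Then $g_t$, $\nabla J(\theta_t)$ and $x_t$ are all $o(1)$, so $\sigma\ne t+1$. Therefore

$$\Pr(\sigma\le n)\le o(1)+3(n+1)(C\eta^{1-2\delta})^q.\tag{11}$$

In (10) and (11), $s$ may be arbitrarily close to $\kappa$ and $\delta$ arbitrarily small. The lemma follows. □

### Proof of Lemma 4.2

Fix $s'\in(\kappa,s)$. We bound the probability of a quick exit from below, uniformly over the current pair $(\theta,g)$.

*Step 1: crossing $D$.* Suppose $|g_t|\ge c$, and put $v=g_t/|g_t|$. At each later step, the inner product of $v$ with the bracket in (1) has the form in Lemma A.1. So some trajectory makes it nonnegative. While the iterate is in $D$, the probability of having no refresh and drawing $B$ copies of this trajectory is bounded below.

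After $j$ such steps, $\langle v,g_{t+j}\rangle\ge(1-\alpha)^jc$. This is at least $c/2$ for $j=O(1/\eta)$. Hence the iterate leaves $D$ within $C/\eta$ steps with probability at least $e^{-C/\eta}$.

*Step 2: settling.* Let $\rho=1-(1-p)(1-\alpha)=\Theta(\eta^2)$ and $Y_t=-J(\theta_t)-\langle e_t,x_t\rangle$. We have $\mathbb E_te_{t+1}=(1-\rho)e_t$. While $\theta_t\in D$ and $|g_t|\le1$, equation (4) and smoothness give

$$\mathbb E_t|e_{t+1}|^2\le(1-\rho)|e_t|^2+C\eta^2|g_t|^2+C\eta^4,\qquad\mathbb E_tY_{t+1}-Y_t\le-\tfrac\eta2|g_t|^2+C\rho|e_t|.$$

Take a large constant $C_0$. By Young's inequality, $|e_t|^2+C_0\eta Y_t$ has drift at most

$$-c\eta^2(|e_t|^2+|g_t|^2)+C\eta^4.$$

The drift is below $-\eta^4$ unless $|e_t|+|g_t|\le C\eta$. The process is bounded in this region and one step beyond it. By optional stopping, with probability at least $1/2$ one of the following occurs within $C\eta^{-4}$ steps:

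- the iterate exits;
- $|g_t|>1$, and Step 1 applies;
- $|e_t|+|g_t|\le C\eta$.

In the last case, $\theta_t$ is within $C\eta$ of one of the finitely many stationary points in the closure of $D$. Center all notation at that point, so that $|z_t|\le C\eta$.

*Step 3: seeding.* If the point is $\theta^*$, choose a plan and a number $\varrho\in(1,\operatorname{spr}M)$ with $I/\log\varrho<s'$. The plan has no refreshes if $p=0$, and $\varrho$ is not the modulus of an eigenvalue of $M$.

At any other stationary point, $A$ has a positive eigenvalue. There choose the plan $\nu\equiv P$ of duration $1$, which has cost $0$. Take $\varrho>1$ below every eigenvalue of $e^A$ that exceeds $1$.

Set

$$w=z,\quad L=M\qquad(p>0),\qquad\qquad w=(g,\eta),\quad L=\begin{pmatrix}\Phi&f\\0&1\end{pmatrix}\qquad(p=0).$$

Let $\Pi\ne0$ be the spectral projection of $L$ for the eigenvalues of modulus above $\varrho$. We claim that, with probability at least $e^{-C/\eta}$, the run reaches

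$$|\Pi w|\ge cy,\qquad|w|+|x|\le Cy\tag{12}$$

within $C/\eta$ steps. Here we use Lemma A.3 with $\omega=\eta^{1/4}$, so all approximation errors are $o(y)$.

Suppose $p>0$. Let $\Sigma$ be the covariance of $d(\tau)$, and fix $v\in\mathbb R^m$. Require a refresh whose empirical law is

$$P(\tau)\big(1+\sqrt\eta\,\langle\Sigma^{-1}v,d(\tau)\rangle\big),$$

rounded to multiples of $1/N$. Its divergence from the sampling law is $O(\eta)$, so it has probability at least $e^{-C/\eta}$. It produces $z=\sqrt\eta\,(0,v)+O(\eta)$. Optionally, follow $\nu\equiv P$ for one more unit of time. This turns $(0,v)$ into $(A^{-1}(e^Av-v),e^Av)$. The vectors of these two forms span $\mathbb R^{2m}$, so one has nonzero image under $\Pi$. This gives (12).

Suppose $p=0$. Following the point mass at $\tau$ for a short time $u$ maps $w/\eta=(0,1)$ to $(u\alpha_0d(\tau)+O(u^2),1)$. The $d(\tau)$ span $\mathbb R^m$. So for small fixed $u$, these images and $(0,1)$ span $\mathbb R^{m+1}$, and one has nonzero image under $\Pi$. By continuity, there is $\delta>0$ such that (12) can be reached whenever $|g|\le\delta\eta$.

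To arrange this, first follow $\nu\equiv P$ for a fixed time, long enough that the component of $g$ in the negative eigenspace of $A$ is at most $\delta\eta/2$. At $\theta^*$ this is all of $g$. At another stationary point, the remaining component has norm $|\Pi w|$. Either it too is at most $\delta\eta/2$, or (12) already holds.

*Step 4: amplification.* Write $\Pi'w=w-\Pi w$. Choose norms on the two invariant subspaces, and numbers $\varrho_-<\varrho<\varrho_+$, such that

$$|L\Pi w|\ge\varrho_+|\Pi w|,\qquad|L\Pi'w|\le\varrho_-|\Pi'w|.$$

By (12), $w$ lies in a cone $|\Pi'w|\le C_1|\Pi w|$.

Now fix a small constant $\omega$ and follow the chosen plan repeatedly. By Lemma A.3, as long as $|w|\ge cy$, one repetition produces a vector $w'$ with

$$|w'-Lw|\le(C\omega+o(1))|w|.$$

For small $\omega$ and $\eta$, this implies $|\Pi w'|\ge\varrho|\Pi w|$ and $|\Pi'w'|\le C_1\varrho|\Pi w|$. So the cone is preserved and $|\Pi w|$ grows geometrically. Summing the displacements gives $|x|\le C|w|$. Hence Lemma A.3(c) keeps applying until $|w|$ exceeds $c\omega$. This takes at most $\log(1/y)/\log\varrho+C$ repetitions.

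At that point $|g|$ is at least a positive constant, or else $p>0$ and $|x|$ is. In the second case, with probability at least $p/2$ the next step is a refresh that makes $|g|$ at least a positive constant. Then Step 1 applies.

*Step 5: conclusion.* From any pair $(\theta,g)$ with $\theta\in D$, the probability of exit within $C\eta^{-4}$ steps is at least

$$\exp\Big(-\frac B\eta\cdot\frac{I+C\omega+o(1)}{\log\varrho}\log\frac1y-\frac {C_\omega}\eta\Big)\ge y^{s'B/\eta},$$

when first $\omega$ and then $\eta$ is small. The pair $(\theta_t,g_t)$ is a Markov chain. Hence $\mathbb E\,T_D\le C\eta^{-4}y^{-s'B/\eta}\le y^{-sB/\eta}$. □

### Proof of the main Theorem 4.3

Lemma A.2 gives the bounds on the exponents. Lemma 4.1 bounds $T_D$ from below in probability, and hence in expectation. Lemma 4.2 bounds it from above in expectation, and hence in probability. Finally, $\log(1/y)$ equals $\frac12\log(1/\eta)$ if $p>0$ and $\log(1/\eta)$ if $p=0$. □

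### Proof of Proposition 3.1

The variable $K$ has mean $-a<0$ and, by Lemma A.1, takes a positive value. So all the stated roots exist and are unique. We use Gibbs' inequality

$$\mathbb E_\nu Z\le\mathrm{KL}(\nu\|P)+\log\mathbb E_Pe^Z,$$

which is an equality for $\nu\propto Pe^Z$.

Let $\lambda_\infty$ be the positive root of $\mathbb E_Pe^{\lambda K}=1$. A plan without refreshes has $\log\Phi=\int K(\nu_u)\,du\le I/\lambda_\infty$. Equality holds, with $I>0$, for $\nu\equiv Pe^{\lambda_\infty K}$. Thus $\kappa_S=\lambda_\infty$.

Extend $\lambda$ continuously by $0$ on $[0,1/a]$. Put $F(v)=\int_0^v\lambda(t)\,dt/t$, and let $\kappa'$ be the infimum in the statement. Since $\lambda<\kappa_S$,

$$F(v)-\kappa_S\log(av-1)=\kappa_S\log\frac{av}{av-1}-\int_{1/a}^v\frac{\kappa_S-\lambda(t)}t\,dt$$

is negative for large $v$. So $\kappa'<\kappa_S$.

Consider a stretch of duration $\ell$ between two refreshes. Put $\Phi(u)=\exp\int_0^uK(\nu_t)\,dt$ and $\Psi=\int_0^\ell\Phi$. The stretch multiplies $x$ by $1-a\Psi$. The function $v(u)=\Phi(u)^{-1}\int_u^\ell\Phi$ runs from $\Psi$ to $0$ and satisfies $\dot v=-1-vK(\nu_u)$. By Gibbs' inequality,

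$$-\frac{d}{du}F(v)=\lambda(v)\big(K(\nu_u)+1/v\big)\le\mathrm{KL}(\nu_u\|P).\tag{13}$$

So the stretch costs at least $F(\Psi)$.

A plan with refreshes can be rotated cyclically to begin with one, without changing its cost or spectral radius. Then $\operatorname{spr}M=\prod_i|1-a\Psi_i|$, and only the factors with $\Psi_i>2/a$ exceed $1$. Hence $I\ge\kappa'\log\operatorname{spr}M$. Since also $\kappa'<\kappa_S$, we obtain $\kappa_P\ge\kappa'$.

Conversely, fix $v(0)>2/a$ and solve $\dot v=-1-vK(\nu_u)$ with $\nu_u\propto Pe^{\lambda(v)K}$. Then (13) is an equality, and its right side is positive while $v>1/a$. So $v$ decreases to $1/a$, $K(\nu_u)\to-a$ and $\Phi(u)\to0$. Since $\frac d{du}(v\Phi)=-\Phi$, we have $\int_0^\ell\Phi\to v(0)$ as $\ell\to\infty$, at cost at most $F(v(0))$. Approximate $\nu$ by piecewise constant distributions and add a refresh at time $0$. This gives $\kappa_P\le F(v(0))/\log(av(0)-1)$, so $\kappa_P=\kappa'$. □
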